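\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{bm}

\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand\upcite[1]{\textsuperscript{\cite{#1}}}
\newcommand\statement[1]{\par\medskip\textbf{#1.}\ }
\newcommand\pf{\par\smallskip proof.\ }
\newcommand\done{\hfill$\Box$\par\medskip}

\title{A Short Proof of the Local Observability Theorem\\ for VINS and LINS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li proved that the nonlinear model of a Vision-aided Inertial Navigation System (VINS) has exactly four unobservable directions, global translation and rotation about gravity, when two features have nonparallel bearings. This paper gives a short proof for the same model, in which the biases are constant, gravity is known and nonzero, and the sensor frame is the IMU frame. Three identities recover the depth, the gyroscope bias and the gravity vector in the IMU frame from Lie derivatives of the output. They replace the row reduction of the observability matrix. The proof needs only one feature and is valid at every state where the feature depths are nonzero. Without its first step, it proves the result for a Lidar-aided Inertial Navigation System (LINS) at every state. The constraint of Observability-Constrained VINS (OC-VINS) follows from a known symmetry argument.
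\end{abstract}

\keyword{Aided inertial navigation, nonlinear observability, Lie derivatives}

\section{INTRODUCTION}

An inertial measurement unit (IMU) aided by a camera or a lidar cannot sense a translation of the global frame or its rotation about gravity. This follows from symmetry. The work in an observability analysis lies in showing that there is no fifth unobservable direction.

Martinelli treated the nonlinear VINS model with one feature, using continuous symmetries and symbolic computation.\upcite{Martinelli} The analytic proof closest to ours is that of Hesch, Kottas, Bowman and Roumeliotis, also for one feature.\upcite{Hesch} They factor the observability matrix through quantities expressed in the IMU frame, and then verify by elimination that the remaining factor has full column rank. Similar analyses exist for RGBD cameras\upcite{Guo} and for general range and bearing sensors.\upcite{Yang} Li objected that the rank need not be constant, and determined the nullspace at every state where two features have nonparallel bearings.\upcite{Li} That proof expands the gradients of Lie derivatives of the camera projection up to third order and solves the resulting linear equations. A second calculation handles LINS.

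This paper proves Li's theorem for any number $N\ge1$ of features of nonzero depth (Theorem 3.5). We solve for the unknown quantities first and take gradients last. One identity gives the depth, after which the projection plays no further role. The Coriolis term in the second derivative of the feature position then gives the gyroscope bias. Finally, a rotation separates gravity from the accelerometer bias. There is no remaining factor whose rank must be checked, and the same calculation covers VINS and LINS.

The contribution is this chain of identities, and the other ingredients are borrowed. The IMU-frame variables and the factorization through them come from Hesch et al.\upcite{Hesch} The derivative that yields the depth appears, as a gradient, in equation (11) of Li.\upcite{Li} Treating a recovered function as a new output is standard in geometric and algebraic observability theory.\upcite{HK,DF} The last section applies an argument of Brossard, Barrau and Bonnabel.\upcite{BBB}

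\section{SYSTEM MODEL}

The state is $\bm x=(\bm C,\bm b_g,\bm v,\bm b_a,\bm p,\bm p_1,\dots,\bm p_N)\in SO(3)\times\mathbb R^{3N+12}$, with $N\ge1$. Here $\bm C$ maps global coordinates to IMU coordinates, and $\bm b_g,\bm b_a$ are the gyroscope and accelerometer biases. The vectors $\bm v,\bm p$ are the global velocity and position of the IMU, and $\bm p_i$ is the global position of feature $i$. Gravity $\bm g\ne\bm0$ is known. The biases and the $\bm p_i$ are constant, and
\begin{equation}\label{model}
\dot{\bm C}=-[(\bm\omega-\bm b_g)\times]\,\bm C,\qquad
\dot{\bm v}=\bm g+\bm C^T(\bm a-\bm b_a),\qquad
\dot{\bm p}=\bm v .
\end{equation}
This has the form $\dot{\bm x}=f_0+\sum_{k=1}^3(\omega_kf_1^k+a_kf_2^k)$, with inputs $\bm\omega$ and $\bm a$. Abbreviate the Lie derivatives by
\[
L=L_{f_0},\qquad W_k=L_{f_1^k},\qquad A_k=L_{f_2^k}.
\]
They act componentwise on vector functions, and the rightmost operator in a product acts first.

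A tangent vector is written $\bm n=(\delta\bm\theta,\delta\bm b_g,\delta\bm v,\delta\bm b_a,\delta\bm p,\delta\bm p_1,\dots,\delta\bm p_N)$, where $\delta\bm C=-[\delta\bm\theta\times]\bm C$. To pass to the Cayley--Gibbs--Rodrigues coordinates $\bm s$ used by Li, multiply the block $\delta\bm\theta$ by the invertible matrix $\frac{\partial\bm s}{\partial\bm\theta}=\frac12(\bm I+\bm s\bm s^T+[\bm s\times])$.

In the IMU frame, the feature positions, the velocity and gravity are
\[
\bm r_i=\bm C(\bm p_i-\bm p),\qquad \bm u=\bm C\bm v,\qquad \bm\gamma=\bm C\bm g .
\]
By (\ref{model}),
\[
\dot{\bm r}_i=\bm r_i\times(\bm\omega-\bm b_g)-\bm u,\qquad
\dot{\bm u}=\bm u\times(\bm\omega-\bm b_g)+\bm\gamma+\bm a-\bm b_a,\qquad
\dot{\bm\gamma}=\bm\gamma\times(\bm\omega-\bm b_g).
\]
Let $\bm e_1,\bm e_2,\bm e_3$ be the standard basis. Reading off the coefficients of $1$, $\omega_k$ and $a_k$ gives
\begin{equation}\label{table}
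\begin{array}{c|ccc}
 & L & W_k & A_k\\ \hline
\bm r_i & \bm b_g\times\bm r_i-\bm u & \bm r_i\times\bm e_k & \bm0\\
\bm u & \bm b_g\times\bm u+\bm\gamma-\bm b_a & \bm u\times\bm e_k & \bm e_k\\
\bm\gamma & \bm b_g\times\bm\gamma & \bm\gamma\times\bm e_k & \bm0\\
\bm b_g,\ \bm b_a & \bm0 & \bm0 & \bm0
\end{array}
\end{equation}

Let $\bm r=(r_x,r_y,r_z)^T$ stand for any one of the $\bm r_i$. Each feature supplies the output
\begin{equation}\label{output}
\bm h=\begin{pmatrix}h_x\\h_y\end{pmatrix}=\frac1{r_z}\begin{pmatrix}r_x\\r_y\end{pmatrix}\quad\text{in VINS},
\qquad\qquad \bm h=\bm r\quad\text{in LINS}.
\end{equation}
Let $X$ be the set of states where the outputs are defined. In VINS it is the open set where all depths $r_z$ are nonzero. In LINS it is the whole state space.

\section{OBSERVABILITY OF VINS}

Let $\Lambda$ consist of the components of the outputs and all their iterated Lie derivatives under $L$, $W_k$ and $A_k$. The observability matrix $\bm O(\bm x)$ has the rows $d\lambda(\bm x)$, $\lambda\in\Lambda$. Its right nullspace $null(\bm O(\bm x))$ is the space of unobservable directions. As usual, this notion allows all inputs and does not refer to one prescribed motion.

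Call a function on $X$ \emph{recoverable} if it equals $P/Q$, where $P$ and $Q$ are real polynomials in finitely many members of $\Lambda$ and $Q$ vanishes nowhere on $X$. A vector function is recoverable if its components are.

\statement{Lemma 3.1} Recoverable functions are closed under linear combinations, products, division by a nowhere vanishing recoverable function, and the operators $L,W_k,A_k$. If $\varphi$ is recoverable, then $d\varphi(\bm x)\,\bm n=0$ for every $\bm x\in X$ and every $\bm n\in null(\bm O(\bm x))$.

\pf The algebraic operations preserve the form $P/Q$. So do $L,W_k,A_k$, by the product and quotient rules, because they map $\Lambda$ into itself. Since $Q(\bm x)\ne0$, the same rules express $d(P/Q)(\bm x)$ as a linear combination of rows of $\bm O(\bm x)$.\done

We shall also use that a vector function $\bm w$ is recoverable as soon as the three products $\bm w\times\bm e_k$ are. Indeed, each component of $\bm w$ is a component of one of them.

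\statement{Theorem 3.1} Every $\bm r_i$ is recoverable.

\pf By (\ref{table}), $Lh_x=\frac{\partial h_x}{\partial\bm r}(\bm b_g\times\bm r-\bm u)$. The operator $A_1$ annihilates $\bm r$ and $\bm b_g$ and sends $\bm u$ to $\bm e_1$. Hence
\begin{equation}\label{depth}
A_1Lh_x=-\frac{\partial h_x}{\partial r_x}=-\frac1{r_z}.
\end{equation}
This vanishes nowhere on $X$, and $\bm r=-(h_x,h_y,1)^T/(A_1Lh_x)$.\done

\statement{Theorem 3.2} $\bm b_g$ and $\bm u$ are recoverable.

\pf Fix one feature. Applying (\ref{table}) twice gives
\begin{equation}\label{second}
L^2\bm r=\bm b_g\times(\bm b_g\times\bm r)-2\,\bm b_g\times\bm u-(\bm\gamma-\bm b_a).
\end{equation}
Only the Coriolis term $-2\,\bm b_g\times\bm u$ contains $\bm u$, so
\begin{equation}\label{coriolis}
A_kL^2\bm r=-2\,\bm b_g\times\bm e_k\qquad(k=1,2,3).
\end{equation}
The left side is recoverable by Theorem 3.1 and Lemma 3.1. Therefore $\bm b_g$ is recoverable, and so is $\bm u=\bm b_g\times\bm r-L\bm r$.\done

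\statement{Theorem 3.3} $\bm\gamma$ and $\bm b_a$ are recoverable.

\pf The function $\bm q=L\bm u-\bm b_g\times\bm u$ is recoverable. By (\ref{table}), $\bm q=\bm\gamma-\bm b_a$ and
\begin{equation}\label{gravity}
W_k\bm q=\bm\gamma\times\bm e_k\qquad(k=1,2,3).
\end{equation}
Therefore $\bm\gamma$ is recoverable, and so is $\bm b_a=\bm\gamma-\bm q$.\done

Denote $\bm\beta=(\bm r_1,\dots,\bm r_N,\bm u,\bm b_g,\bm b_a,\bm\gamma)$.

\statement{Theorem 3.4} At every $\bm x\in X$, \ $\bm O\,\bm n=\bm0\iff d\bm\beta\,\bm n=\bm0$.

\pf By Theorems 3.1--3.3, $\bm\beta$ is recoverable, so Lemma 3.1 gives the forward implication. Conversely, (\ref{output}), (\ref{table}) and induction show that every $\lambda\in\Lambda$ is a smooth function of $\bm\beta$. By the chain rule, $d\bm\beta\,\bm n=\bm0$ implies $d\lambda\,\bm n=0$.\done

\statement{Theorem 3.5} Let $N\ge1$. At every state where all feature depths are nonzero, $rank(\bm O)=3N+11$ and
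\begin{equation}\label{null}
null(\bm O)=span\left\{\begin{bmatrix}
\bm0&\bm C\bm g\\
\bm0&\bm0\\
\bm0&\bm g\times\bm v\\
\bm0&\bm0\\
\bm I&\bm g\times\bm p\\
\bm I&\bm g\times\bm p_1\\
\vdots&\vdots\\
\bm I&\bm g\times\bm p_N
\end{bmatrix}\right\}.
\end{equation}

\pf By Theorem 3.4 it suffices to solve $d\bm\beta\,\bm n=\bm0$. The bias components say that $\delta\bm b_g=\delta\bm b_a=\bm0$. Since $\bm\gamma\ne\bm0$, the vector $d\bm\gamma\,\bm n=\bm\gamma\times\delta\bm\theta$ vanishes exactly when $\delta\bm\theta=\alpha\,\bm C\bm g$ for some $\alpha\in\mathbb R$. In that case $\delta\bm C=-\alpha\,\bm C[\bm g\times]$, so
\[
d\bm u\,\bm n=\bm C(\delta\bm v-\alpha\,\bm g\times\bm v),\qquad
d\bm r_i\,\bm n=\bm C\big((\delta\bm p_i-\alpha\,\bm g\times\bm p_i)-(\delta\bm p-\alpha\,\bm g\times\bm p)\big).
\]
Put $\bm t=\delta\bm p-\alpha\,\bm g\times\bm p$. These expressions vanish exactly when $\delta\bm v=\alpha\,\bm g\times\bm v$ and $\delta\bm p_i=\bm t+\alpha\,\bm g\times\bm p_i$ for all $i$. This is (\ref{null}), with coefficients $(\bm t,\alpha)$. The four columns are independent because $\bm C\bm g\ne\bm0$, so the rank is $(3N+15)-4$.\done

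In the coordinates $\bm s$, the block $\bm C\bm g$ becomes $\frac{\partial\bm s}{\partial\bm\theta}\bm C\bm g$. Thus we have Theorems 3.4 and 3.5 of Li,\upcite{Li} without the assumption of two nonparallel bearings. In particular, the observability codistribution is nonsingular on all of $X$.

\statement{Remark 3.1} The theorem concerns the whole matrix $\bm O$, and the proof above uses derivatives of $\bm h$ of order higher than three. At a state with $\bm r_1\times\bm r_2\ne\bm0$, the same steps show that order three suffices, as it does in Li's calculation.

To see this, let $\bm n$ be annihilated by the rows of order at most three, and call a function \emph{stationary} if its differential at this state annihilates $\bm n$. The formula in Theorem 3.1 has order two, so $\bm r_i$ and $L\bm r_i$ are stationary. Put $\bm h_i=\bm h(\bm r_i)$ and $\bm H_i=\bm h'(\bm r_i)$. The chain rule gives $L^2\bm h_i=\bm H_iL^2\bm r_i+\bm h''(\bm r_i)(L\bm r_i,L\bm r_i)$. By (\ref{table}) and (\ref{second})--(\ref{gravity}),
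\begin{align*}
A_kL^2\bm h_i&=-2\bm H_i(\bm b_g\times\bm e_k)+\text{a smooth function of }(\bm r_i,L\bm r_i),\\
L^2\bm h_i&=-\bm H_i\,\bm q+\text{a smooth function of }(\bm r_i,\bm b_g,\bm u),\\
W_kL^2\bm h_i&=-\bm H_i(\bm\gamma\times\bm e_k)+\text{a smooth function of }(\bm r_i,\bm b_g,\bm u,\bm q).
\end{align*}
The kernels of $\bm H_1$ and $\bm H_2$ are the lines $\mathbb R\bm r_1$ and $\mathbb R\bm r_2$, which meet only in $\bm0$. So the first equation makes $\bm b_g$ stationary, and with it $\bm u=\bm b_g\times\bm r_1-L\bm r_1$. The second makes $\bm q$ stationary. The third makes $\bm\gamma$ stationary, and with it $\bm b_a$. Hence $d\bm\beta\,\bm n=\bm0$.

\section{OBSERVABILITY OF LINS}

Define $\Lambda$, $\bm O$ and recoverable functions as before, now with the lidar outputs.

\statement{Theorem 4.1} Let $N\ge1$. At every state of LINS, $rank(\bm O)=3N+11$ and $null(\bm O)$ is given by (\ref{null}).

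\pf The $\bm r_i$ are the outputs, so they are recoverable by definition. The proofs of Lemma 3.1 and Theorems 3.2--3.5 then apply unchanged.\done

\section{PROOF OF OC-VINS}

OC-VINS requires the state transition to carry the unobservable directions at one time to those at the next.\upcite{OC} Li proves this for the last column $\bm n_4$ of (\ref{null}) by computing Lie brackets in coordinates.\upcite{Li} For completeness we derive it by differentiating a symmetry, as in Proposition 1 of Brossard et al.\upcite{BBB}

\statement{Theorem 5.1} Fix a piecewise-constant input, and let $\bm\Phi_t$ send an initial state of (\ref{model}) to the state at time $t$. Then for all $\bm x$ and $t$,
\[
d\bm\Phi_t(\bm x)\,\bm n_4(\bm x)=\bm n_4(\bm\Phi_t(\bm x)).
\]

\pf Let $\bm R=\exp(\alpha[\bm g\times])$ and
\[
T_\alpha(\bm x)=(\bm C\bm R^T,\bm b_g,\bm R\bm v,\bm b_a,\bm R\bm p,\bm R\bm p_1,\dots,\bm R\bm p_N).
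\]
Since $\bm R\bm g=\bm g$, substitution in (\ref{model}) shows that $T_\alpha$ maps solutions to solutions with the same input. By uniqueness of solutions, $\bm\Phi_t\circ T_\alpha=T_\alpha\circ\bm\Phi_t$. Also $\frac{d}{d\alpha}T_\alpha(\bm x)\big|_{\alpha=0}=\bm n_4(\bm x)$, because $-\bm C[\bm g\times]=-[(\bm C\bm g)\times]\bm C$. Differentiating the commutation identity at $\alpha=0$ gives the claim.\done

The identity does not depend on coordinates, so it holds in any parameterization of the rotation.

\begin{thebibliography}{9}

\bibitem{Martinelli} A. Martinelli, Observability properties and deterministic algorithms in visual-inertial structure from motion, \emph{Foundations and Trends in Robotics} 3(3), 139--209, 2013. See also: Visual-inertial structure from motion observability, HAL hal-00804548.

\bibitem{Hesch} J. A. Hesch, D. G. Kottas, S. L. Bowman and S. I. Roumeliotis, Camera-IMU-based localization: Observability analysis and consistency improvement, \emph{International Journal of Robotics Research} 33(1), 182--201, 2014.

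\bibitem{Guo} C. X. Guo and S. I. Roumeliotis, IMU-RGBD camera 3D pose estimation and extrinsic calibration: Observability analysis and consistency improvement, \emph{IEEE International Conference on Robotics and Automation}, 2013.

\bibitem{Yang} Y. Yang and G. Huang, Observability analysis of aided INS with heterogeneous features of points, lines and planes, arXiv:1805.05876, 2018.

\bibitem{Li} X. Li, Local observability of VINS and LINS, arXiv:2404.00066, 2024.

\bibitem{HK} R. Hermann and A. J. Krener, Nonlinear controllability and observability, \emph{IEEE Transactions on Automatic Control} 22(5), 728--740, 1977.

\bibitem{DF} S. Diop and M. Fliess, Nonlinear observability, identifiability, and persistent trajectories, \emph{30th IEEE Conference on Decision and Control}, 1991.

\bibitem{BBB} M. Brossard, A. Barrau and S. Bonnabel, Exploiting symmetries to design EKFs with consistency properties for navigation and SLAM, \emph{IEEE Sensors Journal} 19(4), 1572--1579, 2019.

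\bibitem{OC} J. A. Hesch, D. G. Kottas, S. L. Bowman and S. I. Roumeliotis, Consistency analysis and improvement of vision-aided inertial navigation, \emph{IEEE Transactions on Robotics} 30(1), 158--176, 2014.

\end{thebibliography}

\end{document}
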